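# Linear Scalarization of Proper Efficient Points in Banach Lattices and von Neumann Algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** For concave maximizations with values in a Banach lattice, Borwein's characterization of proper efficient points by strictly positive functionals is shown to hold exactly when every strictly positive nonpathological submeasure on the Boolean algebra of bands majorizes a strictly positive finitely additive measure. This answers a question of Rokhlin on the Kreps–Yan theorem. For the positive cone of a von Neumann algebra with the norm topology, the characterization holds exactly when the algebra is σ-finite.

## 1. Introduction

Let $Y$ be a real locally convex space ordered by a convex cone $S$, and let $f$ map a subset $A$ of a real vector space into $Y$. Borwein [1] used tangent cones to define the proper efficient points of

$$\max f(x)\quad\text{subject to } x\in A. \tag{VMP}$$

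His main theorem [1, Theorem 2] identifies them, for concave problems, with the solutions of the real problems

$$\max \lambda f(x)\quad\text{subject to } x\in A, \tag{P($\lambda$)}$$

where $\lambda$ is a continuous linear functional, positive on $S\setminus\{0\}$. Each of his two alternative hypotheses on the closed cone $S$ gives it a weakly compact base. That assumption persists in recent work, for example [4], but it excludes the positive cone of every infinite-dimensional Banach lattice.

The closest results without compactness come from mathematical finance, where the underlying separation statement is the Kreps–Yan theorem [7], [14]. Jouini, Napp and Schachermayer [5] proved it under a countability condition of Halmos–Savage type and gave a counterexample in $\ell^1(\mathbb R_+)$. Rokhlin [10] proved it for weakly Lindelöf Banach spaces whose cone admits a strictly positive functional, and for $L^\infty$ with the norm topology (see also Cassese [2]). He later extended it to all Banach ideal spaces over a σ-finite measure [11]. At the end of the arXiv version of [10] he asked for a precise description of the Banach lattices in which it is valid.

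This paper gives necessary and sufficient conditions for Borwein's equivalence in two classes of spaces. For Banach lattices the condition involves only the Boolean algebra of bands, and not the norm (Theorem 2). For von Neumann algebras, and for full normed bimodules of measurable operators, it is σ-finiteness (Theorem 3). The lattice condition is then decided for free products of probability algebras, which include Rokhlin's ideal spaces as the case of one factor, and for continuous functions on dyadic compacta.

## 2. Preliminaries

Throughout, $S\ne\{0\}$ is a convex cone with $S\cap -S=\{0\}$, and $y\le z$ means $z-y\in S$. A functional is *strictly positive* if it is continuous, linear and positive on $S\setminus\{0\}$.

**Definition 1** [1]. The *tangent cone* $T(Q,z)$ consists of the limits of sequences $t_n(z_n-z)$ with $t_n\ge0$, $z_n\in Q$ and $z_n\to z$. A point $\bar x\in A$ is *proper efficient* if no $x\in A$ has $f(x)-f(\bar x)\in S\setminus\{0\}$, and

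$$\overline T(f(A)-S,f(\bar x))\cap S=\{0\}. \tag{1}$$

The problem is *concave* if $A$ is convex and $f$ is concave for the order $\le$. Then $f(A)-S$ is convex, and the closed tangent cone in (1) is the closed convex cone generated by $f(A)-S-f(\bar x)$.

**Definition 2.** The pair $(Y,S)$ has the *scalarization property* if, in every concave problem, the proper efficient points are exactly the points that solve (P($\lambda$)) for some strictly positive $\lambda$. It has the *Kreps–Yan property* if, for every closed convex cone $N$ with

$$-S\subset N,\qquad N\cap S=\{0\}, \tag{2}$$

some strictly positive functional is nonpositive on $N$.

**Definition 3.** A *gauge* is a continuous sublinear function $p:Y\to[0,\infty)$ that vanishes on $-S$ and is positive on $S\setminus\{0\}$.

A gauge is increasing, since $y\le z$ gives $p(y)\le p(z)+p(y-z)=p(z)$. Any linear functional majorized by a gauge is continuous and nonnegative on $S$.

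**Definition 4.** A *measure* on a Boolean algebra $\mathfrak B$ is a finitely additive function $\mathfrak B\to[0,\infty)$. A *nonpathological submeasure* is a finite function that is the pointwise supremum of a family of measures. Either is *strictly positive* if it vanishes only at $0$. The algebra has the *domination property* if every strictly positive nonpathological submeasure on it majorizes a strictly positive measure.

Vector lattices are always ordered by their positive cones. The bands of an Archimedean vector lattice $Y$ form a complete Boolean algebra $\mathfrak B(Y)$. Its Stone space $\Omega$ is extremally disconnected. We identify elements of $\mathfrak B(Y)$ with clopen subsets of $\Omega$, and measures with Radon measures on $\Omega$.

Let $C^\infty(\Omega)$ be the vector lattice of continuous functions $\Omega\to[-\infty,\infty]$ that are finite on a dense set. By the Maeda–Ogasawara theorem [8, §50], $Y$ may be regarded as a vector sublattice of $C^\infty(\Omega)$ which is *order dense*: every $h>0$ in $C^\infty(\Omega)$ majorizes some $y>0$ in $Y$. An order dense vector sublattice has the same band algebra as the lattice containing it.

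**Definition 5.** Let $M\neq\{0\}$ be a von Neumann algebra. A *full normed bimodule* $E$ over $M$ is either $M$ itself with the operator norm or, when $M$ has a faithful normal semifinite trace $\tau$, a self-adjoint $M$-bimodule of $\tau$-measurable operators such that

- $E$ is normed, with $\|axb\|_E\le\|a\|\,\|x\|_E\|b\|$ for $a,b\in M$ and $x\in E$;
- the projections belonging to $E$ have supremum $1$.

Noncommutative $L^q$-spaces of a trace and Schatten classes are examples. If $x\in E$ is positive and $\varepsilon>0$, then its spectral projection $e$ for $(\varepsilon,\infty)$ is the product of $x$ with an element of $M$. Hence

$$\text{every nonzero positive } x\in E \text{ majorizes } \varepsilon e \text{ for some } \varepsilon>0 \text{ and some nonzero projection } e\in E. \tag{3}$$

Recall that $M$ is *σ-finite* if every orthogonal family of nonzero projections is countable. Equivalently, $M$ has a faithful normal state.

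## 3. Motivation

The following examples show that the usual regularity conditions on a cone do not decide the matter.

*Example 1.* Let $K=\{0,1\}^\Gamma$ with $\Gamma$ uncountable, and let $Y=C(K)$. The cone $S$ has interior points, and the fair product measure is a strictly positive functional. Write $|x|$ for the number of ones in $x\in K$, and put

$$A=\{h\in C(K): h(x)+|x|\,h(0)\le0\ \text{ whenever } |x|<\infty\}.$$

The points with $|x|<\infty$ are dense, so $A$ is a closed convex cone satisfying (2). Hence $0$ is proper efficient for the identity map on $A$.

Let $h_\alpha(x)=x_\alpha$. For every finite $G\subset\Gamma$ the function $\sum_{\alpha\in G}h_\alpha-1$ belongs to $A$. If $0$ solves (P($\lambda$)), it follows that $\sum_{\alpha\in G}\lambda(h_\alpha)\le\lambda(1)$ for all such $G$. Since $\Gamma$ is uncountable, $\lambda$ cannot be strictly positive.

*Example 2.* The space $L^\infty$ of the product measure on the same $K$ has the Kreps–Yan property [10]. Corollary 1 will show that the Dedekind completion of $C(K)$ does not. Both are Dedekind complete Banach lattices with an order unit and a strictly positive functional. They are distinguished by their band algebras: one is a measure algebra, and the other is the regular open algebra of $K$.

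## 4. Separation theorems

The first two propositions are Hahn–Banach arguments in the spirit of Kelley's criterion for strictly positive measures [6] and of Yan's theorem [14].

**Proposition 1.** *A gauge $p$ on a locally convex space majorizes a strictly positive functional if and only if there are countably many convex sets $C_n\subset S$ such that*

(i) *$\inf_{C_n}p>0$ for every $n$;*

(ii) *every nonzero $s\in S$ majorizes a positive multiple of a member of some $C_n$.*

*Proof.* If $\lambda\le p$ is strictly positive, take $C_n=\{s\in S:\lambda(s)\ge1/n\}$.

Conversely, discard any empty $C_n$ and put $\delta_n=\inf_{C_n}p$. The open convex set $\{p<\delta_n\}$ contains $0$ and misses $C_n$. Separation gives a linear $\lambda_n$ that is less than $\delta_n$ on this set and at least $\delta_n$ on $C_n$. By homogeneity, $\lambda_n\le p$. Since $-p(-y)\le\lambda_n(y)\le p(y)$, the series $\lambda=\sum_{n\ge1}2^{-n}\lambda_n$ converges pointwise, and $\lambda\le p$. By (ii), $\lambda$ is strictly positive. □

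*Remark.* Borwein's hypotheses belong to the case in which one set suffices. If $B$ is a weakly compact base and $N$ satisfies (2), then $B-N$ is closed and omits $0$. For a suitable continuous seminorm, the distance to $N$ is therefore a gauge bounded away from zero on $B$.

**Proposition 2.** *If $Y$ is normed, then $(Y,S)$ has the Kreps–Yan property if and only if every gauge majorizes a strictly positive functional.*

*Proof.* If the closed convex cone $N$ satisfies (2), then $\operatorname{dist}(\cdot,N)$ is a gauge, and any functional below it is nonpositive on $N$. This proves sufficiency.

Conversely, let $p$ be a gauge and fix $s_0\in S\setminus\{0\}$. Choose a linear $u\le p$ with $u(s_0)=p(s_0)$. The closed convex cone $N=\{p+u\le0\}$ satisfies (2), so some strictly positive $\lambda$ is nonpositive on it. For $y\in Y$ put $t=2p(y)/p(s_0)$. Then

$$(p+u)(y-ts_0)\le 2p(y)-tp(s_0)=0.$$

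Hence $\lambda(y)\le t\lambda(s_0)=2\lambda(s_0)p(y)/p(s_0)$, and a positive multiple of $\lambda$ lies below $p$. □

The next proposition supplies the sets $C_n$ for operators. The use of convex combinations followed by Egorov's theorem comes from Delbaen and Schachermayer [3] and Rokhlin [10]. The projections are constructed as in Saitô's noncommutative Egorov theorem [12]. The lattice truncations of [3] and [10] are not available here, and operators of the form $y^{1/2}ey^{1/2}$ replace them.

**Proposition 3.** *Let $E$ be a full normed bimodule over $M$, with self-adjoint part $Y$ and positive cone $S$. Let $\omega$ be a faithful normal state on $M$ and let $\delta>0$. Then every gauge $p$ on $Y$ is bounded away from zero on*

$$C_\delta=\{x\in S\cap M:\ x\le1,\ \omega(x)\ge\delta\}.$$

*Proof.* Suppose that $x_k\in C_\delta$ and $p(x_k)\to0$. Let $M$ act on the GNS space of $\omega$, with cyclic and separating vector $\xi$. By weak compactness and Mazur's theorem there are $y_k\in\operatorname{conv}\{x_j:j\ge k\}$ such that $y_k\xi$ converges in norm. Still $y_k\in C_\delta$ and $p(y_k)\to0$.

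The vector $\xi$ is cyclic for the commutant and $(y_k)$ is bounded. So $y_k$ converges strongly to some $y\in M$ with $0\le y\le1$ and $\omega(y)\ge\delta$. Consequently $d_k=y_k^{1/2}-y^{1/2}$ tends strongly to $0$.

Since $E$ is full, it contains a projection $e_0$ with $y^{1/2}e_0\ne0$. The normal positive functional $\psi(x)=\omega(y^{1/2}xy^{1/2})$ then has $\psi(e_0)>0$.

We construct projections $e_0\ge e_1\ge\cdots$ and indices $k_1<k_2<\cdots$. Given $e_{j-1}$, let $g_k\le e_{j-1}$ be the spectral projection of $e_{j-1}d_k^2e_{j-1}$ for $(4^{-j},\infty)$. Then

$$\psi(g_k)\le4^j\psi(e_{j-1}d_k^2e_{j-1})\to0\qquad(k\to\infty).$$

Choose $k_j$, larger than the previous indices, with $\psi(g_{k_j})\le2^{-j-1}\psi(e_0)$. Put $e_j=e_{j-1}-g_{k_j}$, so that $\|d_{k_j}e_j\|\le2^{-j}$.

The projection $e=\inf_j e_j$ belongs to $E$, because $e=ee_0$. It satisfies $\psi(e)\ge\psi(e_0)/2$ and $\|d_{k_j}e\|\le2^{-j}$. Set

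$$t=y^{1/2}ey^{1/2},\qquad t_j=y_{k_j}^{1/2}\,e\,y_{k_j}^{1/2}.$$

These operators lie in $S$, with $t\ne0$ and $t_j\le y_{k_j}$. Moreover,

$$t_j-t=(d_{k_j}e)\,e\,y_{k_j}^{1/2}+y^{1/2}\,e\,(ed_{k_j}),$$

so $\|t_j-t\|_E\le2^{1-j}\|e\|_E$. Thus $p(t)=\lim p(t_j)\le\lim p(y_{k_j})=0$, which is impossible for a gauge. □

## 5. Equivalences

We first connect the separation results with (VMP).

**Theorem 1.** *For a normed space $Y$ the following are equivalent:*

(a) *$(Y,S)$ has the scalarization property;*

(b) *$(Y,S)$ has the Kreps–Yan property;*

(c) *every gauge majorizes a strictly positive functional;*

(d) *every gauge admits sets $C_n$ as in Proposition 1.*

*Proof.* Propositions 1 and 2 show that (b), (c) and (d) are equivalent. To get (b) from (a), maximize the identity map over a closed convex cone $N$ satisfying (2); the origin is proper efficient.

Assume (b). If $\bar x$ is proper efficient in a concave problem, then the closed tangent cone in (1) is convex, satisfies (2) and contains $f(A)-f(\bar x)$. Hence $\bar x$ solves (P($\lambda$)) for a strictly positive $\lambda$. Conversely, as in [1, Theorem 1], if $\bar x$ solves such a problem, then $\lambda\le0$ on $f(A)-S-f(\bar x)$ and on the closed tangent cone. So $\bar x$ is proper efficient. □

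The main result follows.

**Theorem 2.** *A Banach lattice $Y\neq\{0\}$ has the scalarization property, or equivalently the Kreps–Yan property, if and only if $\mathfrak B(Y)$ has the domination property. Sufficiency also holds for normed lattices that are not complete.*

*Proof.* Regard $Y$ as an order dense sublattice of $C^\infty(\Omega)$.

*Sufficiency.* Let $p$ be a gauge on $Y$. We transfer it to $C(\Omega)$ and use the domination property to verify Theorem 1(d).

The function equal to $1$ on all nonzero elements of $\mathfrak B(Y)$ is the supremum of the Dirac measures. So $\mathfrak B(Y)$ carries a strictly positive measure, and its disjoint families are countable.

Choose a maximal disjoint family $(b_n)_{n\geq1}$, possibly finite, of nonempty clopen sets whose indicators are majorized by elements of $Y$. Its union is dense. Indeed, if $b$ is a nonempty clopen set, there is $y\in Y$ with $0<y\le1_b$, and a multiple of $y$ majorizes the indicator of a nonempty clopen subset of $b$.

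For $h\in C(\Omega)$ define

$$r_n(h)=\inf\{p(y):y\in S,\ y\ge h1_{b_n}\},\qquad r(h)=\sum_n\frac{2^{-n}r_n(h)}{1+r_n(1)}.$$

Each $r_n$ is nonnegative and sublinear, vanishes on nonpositive functions, and satisfies $r_n(h)\le\|h\|_\infty r_n(1)<\infty$. If $h>0$, then for some $n$ there is $z\in Y$ with $0<z\le h1_{b_n}$, whence $r_n(h)\ge p(z)>0$. Thus $r$ is a gauge on $C(\Omega)$. It satisfies $r(1)\le1$ and

$$r(h)\le p(y)\qquad\text{whenever } y\in S \text{ and } y\ge h. \tag{4}$$

Put $\varphi(b)=r(1_b)$. For each $b$, the Hahn–Banach theorem gives a linear functional below $r$ that agrees with $r$ at $1_b$. Such a functional defines a measure below $\varphi$. So $\varphi$ is a strictly positive nonpathological submeasure, and it majorizes a strictly positive measure $\nu$. In particular $\nu(\Omega)\le1$.

The sets

$$C_m=\Big\{y\in S:\int(y\wedge1)\,d\nu\ge2/m\Big\},\qquad m=1,2,\dots,$$

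cover $S\setminus\{0\}$. They are convex because $y\mapsto y\wedge1$ is concave. Given $y\in C_m$, let $b$ be the closure of $\{y>1/m\}$, which is clopen. Then $y\wedge1\le1/m+1_b$ and $my\ge1_b$. By (4),

$$1/m\le\nu(b)\le r(1_b)\le m\,p(y).$$

Hence $p\ge m^{-2}$ on $C_m$, as required.

*Necessity.* Let $\varphi$ be a strictly positive submeasure that is the supremum of a family $\mathcal P$ of measures. Then

$$r(h)=\sup_{\mu\in\mathcal P}\int h^+\,d\mu$$

is a gauge on $C(\Omega)$ with $r(1_b)=\varphi(b)$. For $y\in Y$ put

$$p(y)=\inf\{r(h)+\|z\|:\ h\in C(\Omega),\ h\ge0,\ z\in S,\ y\le h+z\}.$$

This function is sublinear and $0\le p(y)\le\|y^+\|$. It is therefore continuous and vanishes on $-S$.

Suppose that $y>0$ and $p(y)=0$. Choose $h_n\ge0$ and $z_n\in S$ with $y\le h_n+z_n$, $r(h_n)\to0$ and $\|z_n\|\le4^{-n}$. By completeness, $w=\sum2^nz_n$ exists in $Y$, and $z_n\le2^{-n}w$. Since $Y$ is Archimedean, $v=(y-2^{-m}w)^+$ is nonzero for some $m$. For $n\ge m$ we have

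$$y-2^{-m}w\le y-z_n\le h_n,$$

and so $v\le h_n$. Thus $v\in C(\Omega)$ and $r(v)=0$, a contradiction. Hence $p$ is a gauge.

Theorem 1 now gives a strictly positive $\lambda\le p$. For $y\in Y\cap C(\Omega)$, the choice $h=y^+$, $z=0$ shows that $\lambda(y)\le r(y)$. Extend $\lambda$ from this subspace to a linear functional $F\le r$ on $C(\Omega)$. Then $\nu(b)=F(1_b)$ is a measure below $\varphi$. If $b\ne0$, choose $y\in Y$ with $0<y\le1_b$. Then $\nu(b)\ge\lambda(y)>0$, so $\nu$ is strictly positive. □

**Corollary 1.** *If one Banach lattice is lattice isomorphic to an order dense vector sublattice of another, then both have the scalarization property or neither does.*

*Proof.* Their band algebras are isomorphic. □

For operators the condition takes a simpler form.

**Theorem 3.** *Let $Y$ be the self-adjoint part of a full normed bimodule $E$ over a von Neumann algebra $M$, with the norm topology and the cone $S$ of positive operators. Then $(Y,S)$ has the scalarization property, or equivalently the Kreps–Yan property, if and only if $M$ is σ-finite.*

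*Proof.* If $M$ is σ-finite, choose a faithful normal state. By (3) and Proposition 3, the sets $C_{1/n}$ verify Theorem 1(d) for every gauge.

For the converse we first check that $d(x)=\operatorname{dist}(x,-S)$ is a gauge. Let $x\ge\varepsilon e$ as in (3), and let $z\in S$. The operator $a=e(x+z)e$ satisfies $a\ge\varepsilon e$. The spectral theorem gives $c\in M$ with $ca=e$ and $\|c\|\le1/\varepsilon$. Therefore $\|x+z\|_E\ge\varepsilon\|e\|_E$, and $d(x)>0$.

If $M$ is not σ-finite, there is an uncountable orthogonal family $(e_i)$ of nonzero projections with sum $1$. Put

$$p(x)=\sup_i d(e_ixe_i).$$

This function is sublinear, is at most $\|x\|_E$, and vanishes on $-S$. If $x\ge\varepsilon e$ as in (3), then $e_iee_i\ne0$ for some $i$, so $p(x)>0$. Thus $p$ is a gauge.

Since $E$ is full, for each $i$ there is $x_i\in S$ with $x_i=e_ix_ie_i$ and $\|x_i\|_E=1$. Every finite sum of distinct $x_i$ has gauge at most $1$. A linear functional $\lambda\le p$ therefore has $\sum_i\lambda(x_i)\le1$, and it vanishes at some $x_i$. So Theorem 1(c) fails. □

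*Remark.* The proof of the Lagrange multiplier theorem [1, Theorem 3] uses the hypotheses on $S$ only to obtain a strictly positive $\lambda$. That theorem, with its concavity and Slater assumptions, therefore holds whenever the condition of Theorem 2 or Theorem 3 is met.

## 6. Particular lattices

Let $\mathfrak B$ be a complete Boolean algebra with Stone space $\Omega$. Since $\mathfrak B(C(\Omega))=\mathfrak B$, Theorems 1 and 2 allow us to test the domination property with gauges on $C(\Omega)$. A subset of $\mathfrak B\setminus\{0\}$ is *dense* if every nonzero element majorizes one of its members.

**Definition 6** (Shelah and Zapletal [13]). A family $(V_\alpha)$ of nonzero elements is *almost avoidable* if for every $b\ne0$ there is a finite set $F$ of indices such that $b\not\le\bigvee_{\alpha\in G}V_\alpha$ for every finite $G$ disjoint from $F$.

Every disjoint family of nonzero elements is almost avoidable.

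**Proposition 4.**

(a) *Let $(V_\alpha)$ be clopen subsets of a compact Hausdorff space $L$, and let $n(x)$ count the indices with $x\in V_\alpha$. If the points with $n(x)<\infty$ are dense, then*

$$r(h)=\sup_{n(x)<\infty}2^{-n(x)}h^+(x)$$

*is a gauge on $C(L)$. Every linear functional below $r$ vanishes at all but countably many $1_{V_\alpha}$.*

(b) *If $\mathfrak B$ has an uncountable almost avoidable family, it fails the domination property.*

(c) *If $\mathfrak B$ has a countable dense subset, it has the domination property.*

*Proof.* In (a), density makes $r$ a gauge. For finite $G$ we have $r(\sum_{\alpha\in G}1_{V_\alpha})\le\sup_n n2^{-n}\le1$, which gives the second assertion.

In (b), compactness shows that each nonempty clopen $b\subset\Omega$ contains a point outside all $V_\alpha$ with $\alpha\notin F$. So (a) applies, and Theorem 1(c) fails.

In (c), use the singletons $\{1_b\}$, with $b$ in the dense subset, in Theorem 1(d). □

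A *probability algebra* $(\mathfrak M,\mu)$ is the measure algebra of a probability space. It is *separable* if it is separable for the metric $\mu(a\triangle b)$. In the completion of a free product of Boolean algebras, the *rectangles* form a dense subset. These are the finite products of nonzero elements from distinct factors.

**Theorem 4.** *The completion $\mathfrak B$ of the free product of probability algebras $(\mathfrak M_i,\mu_i)$ has the domination property if and only if only countably many factors have more than two elements and at most one factor is nonseparable.*

*Proof. Sufficiency.* Omit the two-element factors. With at most one factor left, Theorems 2 and 3 applied to $L^\infty$ give the result. Otherwise number the factors so that $\mathfrak M_j$ is separable for $j\ge1$. Let $p$ be a gauge on $C(\Omega)$.

Fix $k\ge1$, $\delta>0$ and a tuple $a=(a_1,\dots,a_k)$ of nonzero elements $a_j\in\mathfrak M_j$. Let $C(a,\delta,\varepsilon)$ be the convex hull of the indicators of the rectangles $b_0\times\cdots\times b_k$ with

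$$\mu_0(b_0)\ge\delta,\qquad\sum_{j=1}^k\mu_j(a_j\triangle b_j)<\varepsilon.$$

We claim that $p$ is bounded away from zero on this set for some $\varepsilon=\varepsilon(a,\delta)>0$.

If not, put $\eta=\min_j\mu_j(a_j)$ and choose $h_n\in C(a,\delta,4^{-n}\eta/2)$ for $n\geq1$, with $p(h_n)\to0$. On $a_1\times\cdots\times a_k$ we have

$$1_{b_0\times\cdots\times b_k}\ge1_{b_0}-\sum_{j=1}^k1_{a_j\setminus b_j}.$$

Averaging gives $h_n\ge u_n-\sum_jv_{nj}$ on the same set. Here $u_n$ is a simple function on $\mathfrak M_0$ with $0\le u_n\le1$ and $\int u_n\,d\mu_0\ge\delta$. Each $v_{nj}\ge0$ is a simple function on $\mathfrak M_j$ with integral at most $4^{-n}\eta/2$.

In $\mathfrak M_j$ form

$$a_j'=a_j\setminus\bigvee_n\{v_{nj}>2^{-n}\}.$$

Markov's inequality gives $\mu_j(a_j')\ge\eta/2$. With $a'=a_1'\times\cdots\times a_k'$ we obtain $u_n1_{a'}\le h_n+k2^{-n}$, so $p(u_n1_{a'})\to0$. But $u\mapsto p(u1_{a'})$ is a gauge on $L^\infty(\mu_0)$. This contradicts Proposition 3 and proves the claim.

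For fixed $k$ and $\delta$, the tuples $a$ form a separable metric space. Countably many of the balls with centre $a$ and radius $\varepsilon(a,\delta)$ therefore cover it. Let $k$ vary, and let $\delta$ run through $1,\frac12,\frac13,\dots$. The resulting countable collection of sets $C(a,\delta,\varepsilon(a,\delta))$ contains the indicator of every rectangle. Thus Theorem 1(d) holds.

*Necessity.* If uncountably many factors contain an element $V_i\ne0,1$, these elements form an almost avoidable family. Given $b\neq0$, take for $F$ the indices involved in a rectangle below $b$.

Suppose next that $\mathfrak M_1$ and $\mathfrak M_2$ are nonseparable. By Maharam's structure theorem [9], for $j=1,2$ there is a nonzero $a_j\in\mathfrak M_j$ containing a stochastically independent family $(e^j_\alpha)_{\alpha<\omega_1}$ of elements of measure $\frac12$. Here independence and measure refer to the normalized restriction $\bar\mu_j$ of $\mu_j$ to $a_j$. We show that the elements $V_\alpha=e^1_\alpha\times e^2_\alpha$ are almost avoidable.

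It suffices to treat a rectangle $b_1\times b_2\times c$, where $c$ comes from the other factors. We may assume $b_j\le a_j$ for both $j$, since otherwise part of the rectangle misses every $V_\alpha$.

The Walsh functions $w_T^j=\prod_{\alpha\in T}(2\cdot1_{e^j_\alpha}-1)$, for finite $T\subset\omega_1$, are orthonormal in $L^2(\bar\mu_j)$. Put $c^j_T=\int_{b_j}w^j_T\,d\bar\mu_j$. Bessel's inequality gives a finite $F$ with

$$\sum_{T\not\subset F}(c^j_T)^2<\tfrac12\bar\mu_j(b_j)^2,\qquad j=1,2.$$

Let $G$ be finite, nonempty and disjoint from $F$. The conditional expectation of $1_{b_j}$ on the algebra generated by $(e^j_\alpha)_{\alpha\in G}$ is

$$\bar\mu_j(b_j)+\sum_{\emptyset\ne T\subset G}c_T^jw_T^j.$$

By Chebyshev's inequality, it vanishes on a set of measure less than $\frac12$. Hence $b_j$ meets more than half of the atoms $e^j_\sigma$, $\sigma\in\{0,1\}^G$, of that algebra.

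There is consequently a $\sigma$ such that $b_1$ meets $e^1_\sigma$ and $b_2$ meets $e^2_{1-\sigma}$. The nonzero element

$$(b_1\wedge e^1_\sigma)\times(b_2\wedge e^2_{1-\sigma})\times c$$

misses every $V_\alpha$ with $\alpha\in G$.

In both cases Proposition 4(b) shows that the domination property fails. □

The band algebra of a nonzero Banach ideal space over a σ-finite measure is a probability algebra. So Theorem 2 and the one-factor case of Theorem 4 recover [11]. Two factors give the following.

**Corollary 2.** *Let $\mu$ and $\nu$ be probability measures and let $1\le q\le\infty$. The Bochner space $L^q(\mu;L^\infty(\nu))$ has the scalarization property if and only if at least one of the two measure algebras is separable.*

*Proof.* Let $y>0$ belong to this space. Its range is essentially separable. So there are $\varepsilon>0$, a set $a$ of positive $\mu$-measure and a nonnegative $v\in L^\infty(\nu)$ such that $\|v\|>2\varepsilon$ and $\|y(\cdot)-v\|<\varepsilon$ on $a$. Then $y\ge\varepsilon1_{a\times b}$ with $b=\{v>2\varepsilon\}$.

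The span of the indicators of rectangles is thus an order dense sublattice. The band algebra is therefore the completion of the free product, and Theorems 2 and 4 apply. □

A compact Hausdorff space is *dyadic* if it is a continuous image of some $\{0,1\}^\Gamma$. All compact groups and all products of compact metric spaces are dyadic.

**Theorem 5.** *For a nonempty dyadic compact space $K$, the lattice $C(K)$ has the scalarization property if and only if $K$ is metrizable.*

*Proof.* If $K$ is metrizable, its regular open algebra $\mathfrak B(C(K))$ has a countable dense subset. Proposition 4(c) and Theorem 2 apply.

Conversely, let $\pi:\{0,1\}^\Gamma\to K$ be a continuous surjection. Let $r$ be the gauge of Proposition 4(a) for the sets $V_\alpha=\{x:x_\alpha=1\}$. Then $h\mapsto r(h\circ\pi)$ is a gauge on $C(K)$, so it majorizes a strictly positive $\lambda$.

Extend $h\circ\pi\mapsto\lambda(h)$ to a linear functional below $r$. This is a Radon measure vanishing on $V_\alpha$ for all $\alpha$ outside a countable set $J$. Its support lies in the metrizable compact set $L=\{x:x_\alpha=0\text{ for }\alpha\notin J\}$. Its image $\lambda$ has full support, so $K=\pi(L)$ is metrizable. □

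For small band algebras there is a simpler description, but it depends on the axioms of set theory.

**Theorem 6.** *Consider nonzero Banach lattices whose band algebra has a dense subset of cardinality at most $\aleph_1$. Under Martin's axiom $\mathrm{MA}_{\aleph_1}$, such a lattice has the scalarization property if and only if its band algebra has a countable dense subset. Under the continuum hypothesis this equivalence is false.*

*Proof.* Sufficiency follows from Proposition 4(c). For necessity, suppose that the band algebra $\mathfrak B$ has the domination property but no countable dense subset. Its disjoint families are countable. Hence there is $b\neq0$ such that no nonzero element below $b$ has a countable dense set beneath it. That is, the algebra below $b$ has uniform density $\aleph_1$.

Shelah and Zapletal [13, Corollary 14] proved the following under $\mathrm{MA}_{\aleph_1}$. A complete Boolean algebra of uniform density $\aleph_1$ whose disjoint families are countable contains the regular open algebra $\mathfrak C$ of $\{0,1\}^{\omega_1}$ as a complete subalgebra.

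Apply this below $b$. The coordinate sets $V_\alpha\in\mathfrak C$ are almost avoidable in $\mathfrak B$, by the argument of [13, Lemma 2]. Indeed, if $0\ne c\le b$, the least element of $\mathfrak C$ above $c$ contains a basic set $w$ depending on a finite set $F$ of coordinates. For finite $G$ disjoint from $F$, the nonzero element $w\setminus\bigvee_{\alpha\in G} V_\alpha$ of $\mathfrak C$ must meet $c$. If $c\not\le b$, then $c\setminus b$ misses every $V_\alpha$. This contradicts Proposition 4(b).

Under the continuum hypothesis, the band algebra of $L^\infty[0,1]$ has cardinality $\aleph_1$. It has the domination property by Theorem 4. It has no countable dense subset, since a set of measure less than $1$ can be chosen to meet each member of any countable family of nonzero elements. □

## 7. Conclusion

For the positive cones of Banach lattices and von Neumann algebras, the compactness hypotheses of Borwein's theorem have been replaced by conditions that are both necessary and sufficient. In a Banach lattice, the existence of multipliers for all concave problems is a property of the band algebra alone. In a von Neumann algebra it amounts to σ-finiteness.

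For arbitrary cones in normed spaces, only the elementary criterion of Theorem 1 has been obtained. Nor has a structural classification been given of all Boolean algebras with the domination property. Theorem 6 shows that even for algebras of density $\aleph_1$ the simplest candidate for such a classification is independent of ZFC.
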